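\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\def\ch{\hat c}
\def\one{\mathbf 1}
\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\RR{\mathbb R}

\title{On Plasticity in Wide ReLU Networks\\ with Guarantees for Infinitely Many Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether a neural network (NN) trained by plain gradient descent (GD) can remain trainable over an endless sequence of tasks. We consider ReLU networks with one trained layer and a finite pool of inputs. First, we prove that if the fixed output weights exceed a threshold that does not depend on the width, then a finite-width network learns every task at the same linear rate, \emph{regardless} of how many tasks came before and of how they were chosen. No regularization, projection or reset is needed. Second, we prove that width cannot replace this condition. For orthonormal inputs we locate the transition exactly: above it, a width logarithmic in the number of inputs lasts forever, while below it, a network of width $m$ loses every neuron within $O(\log m)$ random relabelings. The main tool bounds the displacement of a ReLU neuron by the amplitude, rather than the total variation, of the accumulated error.
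\end{abstract}

\section{Introduction}
NNs that are trained on one task after another often become unable to fit new tasks, a phenomenon known as \emph{loss of plasticity} \cite{lyle,dohare}. It appears already when the inputs are fixed and only their labels are redrawn, which is the standard benchmark on the subject \cite{lyle,liu,nakatsuka}, and it is often accompanied by a growing share of inactive neurons \cite{sokar}. The usual remedies modify the algorithm, and it has been argued that gradient-based updates alone cannot sustain learning \cite{dohare}. A competing hope is that large enough models avoid the problem \cite{scale,overparam}.

Current theory does not decide between these views, for three reasons. First, the available guarantee for wide NNs takes lazy training as a premise, and its bound vanishes only at infinite width \cite{overparam}. Second, the standard arguments that keep a network well-conditioned bound the movement of its weights by the length of their path \cite{du,chizat,cvb}. This length is finite for one task but diverges when the labels keep changing, so the required width or output scale grows with the horizon \cite{cao,boix}. Third, the constructions of untrainable states in \cite{joudaki,wang} do not tell us whether a given randomly-initialized network will reach one. Thus we ask: can GD keep a nonlinear network of fixed size trainable forever, and is it the width that decides this?

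In this work, we answer both questions for the shallow and partially-trained ReLU models of Chen, Vanden-Eijnden and Bruna \cite{cvb}, whose analysis concerns a single task.

\subsection{Summary of main contributions}
We consider a network of width $m$ with output weights $\pm\ch/m$, trained on a stream of examples from a pool of $n$ inputs. The batches and the bounded labels may be chosen by an adversary who sees the weights. We prove that:
\begin{enumerate}
\item For every pool without parallel inputs, there is a constant $\ch_0$ such that sufficiently wide networks with $\ch\ge\ch_0$ never lose plasticity. Neither $\ch_0$ nor the width depends on the number of tasks. For weakly correlated inputs, $\ch_0$ is an absolute constant and $m=O(\log n)$ suffices. Under the Neural Tangent Kernel (NTK) scaling, a polynomial width suffices for infinitely many relabelings.
\item For every pool in an open half-space, a small enough $\ch$ allows all neurons to die, however wide the network is. For orthonormal inputs, the two regimes meet at an explicit value $\ch_*\approx5.88$.
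\end{enumerate}

\subsection{Related works}
\paragraph{Loss of plasticity.}
The phenomenon and its dependence on model size have mostly been studied experimentally \cite{lyle,sokar,dohare,scale,nakatsuka}. Ref.~\cite{joudaki} identifies invariant sets of frozen or duplicated neurons, and ref.~\cite{wang} constructs untrainable checkpoints that common diagnostics fail to detect. Closest to our question is ref.~\cite{overparam}, which shows that the expected loss of plasticity of a two-layer NN vanishes as its width tends to infinity, under lazy dynamics and an approximate isometry assumption on the Jacobian. Our guarantees assume neither. They hold for the actual nonlinear iterates, at finite width, and simultaneously for all times and all streams.

\paragraph{Convergence of wide NNs.}
Linear-rate convergence on one task is known under the NTK scaling \cite{jacot,du,chizat}. We take from \cite{du} the device of counting neurons that start near a kink. Our strategy comes from \cite{cvb}, where the output scale is independent of the width. There, the share of neurons in the active region bounds the convergence rate from below, the decay of the loss limits how far the neurons travel, and this in turn protects that share. We close the same loop in a setting where the loss does not decay. That deactivation is permanent for orthogonal inputs was used in \cite{boursier,dana}.

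\paragraph{Bounded orbits.}
Continual linear regression is a sequence of projections \cite{evron}, and successive projections onto finitely many hyperplanes stay bounded \cite{adw,meshulam}. We use this fact for the linear part of the dynamics. Our Lemma~\ref{lem:central} is related in spirit to these results, to the perceptron cycling theorem \cite{block}, and to oscillation inequalities for reflected paths \cite{dai}.

\section{Problem setup}
\subsection{Model}
Notations are collected in Appendix~\ref{app:not}. Let $x_1,\dots,x_n\in\RR^D$ be the pool of inputs and $G_{ab}=x_a^\top x_b$ their Gram matrix. With $\sigma(z)=\max\{z,0\}$, the outputs of the network are
\begin{equation}
f_a=\frac{\ch}{m}\sum_{i=1}^m s_i\,\sigma(h_{ia})~,\qquad h_{ia}=w_i^\top x_a~.
\end{equation}
Only the $w_i$ are trained. The $x_a$ may be raw data, or the normalized activations of frozen earlier layers as in the partially-trained models of \cite{cvb}. A constant $\ch>0$ gives the mean-field scaling, and $\ch=\sqrt m$ gives the NTK scaling. We assume the following throughout.

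\begin{assumption}
The $x_a$ are unit vectors, no two of which are parallel. The $s_i$ are uniform on $\{\pm1\}$, the $w_i^0$ are standard Gaussian vectors, and all are independent.
\end{assumption}

We call $g_{ia}=\one_{h_{ia}>0}$ the \emph{gate} of neuron $i$ on input $a$, and define
\begin{equation}
\hat K_{ab}=\frac1m\sum_{i=1}^m g^0_{ia}\,G_{ab}\,g^0_{ib}~,\qquad K=\EE\hat K~,\qquad \lambda=\lambda_{\min}(K)~.
\end{equation}
Then $K_{aa}=\frac12$. Because no two inputs are parallel, $\lambda>0$ by \cite[Theorem 3.1]{du}.

\subsection{Training on a stream of tasks}
A \emph{stream} is any sequence $(p^t,y^t)_{t\ge0}$ with labels $y^t\in[-1,1]^n$ and weights $p^t_a\ge0$ such that $\sum_a p_a^t\le1$. The vector $p^t$ encodes both the batch and the step size. At time $t$ we take a GD step on $\frac12\sum_a p_a^t(f_a-y^t_a)^2$ with learning rate $m/\ch^2$ and the usual convention $\sigma'(0)=0$. This reads
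\begin{equation}\label{eq:gd}
w_i^{t+1}=w_i^t+s_i\sum_{a=1}^n (u_a^{t+1}-u_a^t)\,g^t_{ia}\,x_a~,\qquad
u_a^t=\frac1{\ch}\sum_{r<t}p_a^r\,(y_a^r-f_a^r)~.
\end{equation}
We call $u^t$ the \emph{accumulated error}. Streams include stochastic GD with any batch size and any order of the examples.

A \emph{task} on a nonempty set $S\subseteq[n]$ is a run of steps with fixed labels and $p^t=\gamma\one_S/|S|$, where $\gamma\in(0,1]$ is the step size. A \emph{relabeling stream} consists of tasks with $S=[n]$.

\begin{definition}
An initialized network is \emph{$\kappa$-plastic} for a class of streams if, along every stream in the class, every step with $p^t=\gamma\one_S/|S|$ satisfies
\begin{equation}\label{eq:plastic}
\|f^{t+1}_S-y^t_S\|\le\Big(1-\frac{\gamma\kappa}{|S|}\Big)\|f^t_S-y^t_S\|~.
\end{equation}
\end{definition}
Such a network fits any new task at a fixed linear rate, whatever its history. For comparison, the linear model with kernel $K$ has $\kappa=\lambda$. At the other extreme, we call a network \emph{dead} if all of its gates are zero, in which case its outputs and gradients vanish at all later times.

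\paragraph{Feature learning.}
As observed in \cite{cvb}, changing an output by $1$ forces the pre-activations to move by at least $1/\ch$ on average. Hence the features move by an amount that does not vanish with the width when $\ch$ is constant. One could prevent every gate from ever switching by symmetrizing the initialization and taking $\ch\gg m$, but this makes the model linear. We are interested in conditions on $\ch$ that hold uniformly in $m$.

\section{Plasticity analysis}
\subsection{Models with a large output scale}
\begin{theorem}[Lifelong plasticity]\label{thm:main}
There exist $\ch_0,C>0$, depending only on $G$, such that for all $\delta\in(0,1)$, if $\ch\ge\ch_0$ and $m\ge C(1+\ch^2)\log(2n/\delta)$, then with probability at least $1-\delta$ the network is $\frac\lambda2$-plastic for all streams. Moreover, on the same event, for every stream and all $t$, $i$ and $a$,
\begin{equation}
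\|w_i^t-w_i^0\|\le \frac C{\ch}\qquad\text{and}\qquad \frac1m\sum_{j=1}^m g^t_{ja}\ge\frac14~.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Its idea is as follows. Every new task adds to the length of the path of $u^t$. However, as long as most neurons keep their gates, the outputs are nearly linear in $u^t$, and bounded labels keep the \emph{amplitude} of $u^t$ of order $1/\ch$. The danger comes from the remaining neurons. A neuron whose gates switch need not return to its position when $u^t$ does, so it could gain a little on each loop and eventually dominate the outputs. The next lemma shows that these gains cannot accumulate.

For $k\ge1$, let $\chi_k\ge1$ be the maximum of $\sqrt{|A|/\lambda_{\min}(G_A)}$ over all nonempty sets $A$ of at most $k$ linearly independent inputs. Set
\begin{equation}
M_0=2n~,\qquad M_k=2n\,(4\chi_k)^k~.
\end{equation}

\begin{lemma}[Confinement]\label{lem:central}
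Let $\|u^t\|_\infty\le U$ for $t_0\le t\le t_1$, and suppose that
\[
w^{t+1}=w^t+\sum_a(u_a^{t+1}-u_a^t)\,g_a^t\,x_a~,\qquad g^t_a=\one_{x_a^\top w^t>0}~.
\]
Say that $x_a$ \emph{switches on} $[t_0,t_1)$ if $g_a^t$ is not constant over $t_0\le t<t_1$. If the inputs that switch span a space of dimension at most $k$, then
\begin{equation}
\|w^{t_1}-w^{t_0}\|\le M_kU~.
\end{equation}
\end{lemma}
The lemma is proved in Appendix~\ref{app:central}. The length of the time interval plays no role, and the choice $k=n$ is always allowed. The resulting $\ch_0$ can be exponentially large. The next two examples have much better constants.

\subsubsection{Example: Weakly correlated inputs}
\begin{theorem}[Absolute constants]\label{thm:weak}
Suppose that $\sum_{b\ne a}|G_{ab}|\le\frac1{100}$ for every $a$. There is an absolute constant $C$ such that if $\ch\ge2000$ and $m\ge C\log(2n/\delta)$, then with probability at least $1-\delta$ the network is $\frac25$-plastic for all streams.
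\end{theorem}
The hypothesis holds with high probability for independent uniform unit vectors when $D\gtrsim n^2\log n$. The proof is in Appendix~\ref{app:weak}.

\subsubsection{Example: The NTK scaling and intermediate scalings}
When $\ch$ grows with $m$, each neuron starts near only a few kinks, so Lemma~\ref{lem:central} is needed only for small $k$.

\begin{theorem}[Polynomial width]\label{thm:ntk}
Let $\ch=m^\epsilon$ with $0<\epsilon\le\frac12$, and let $k=\lfloor1/\epsilon\rfloor$. Suppose that $\lambda_{\min}(G_A)\ge\theta>0$ whenever $1\le|A|\le k+1$. There is $C_\epsilon$, depending only on $\epsilon$, such that if $m\ge\big(2n/(\lambda\theta\delta)\big)^{C_\epsilon}$, then with probability at least $1-\delta$ the network is $\frac\lambda2$-plastic for all relabeling streams.
\end{theorem}
For the NTK scaling the hypothesis involves only triples of inputs, so $n$ may far exceed $D$. The proof is in Appendix~\ref{app:ntk}.

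\subsection{Models with a small output scale}
A lower bound on $\ch$ is necessary for a broad class of pools, including all pools of vectors with nonnegative entries.

\begin{theorem}[Collapse at any width]\label{thm:half}
Suppose that the inputs lie in an open half-space through the origin. There exist $\ch_1>0$ and an integer $L$, depending only on $G$, with the following property. Let $\ch,\gamma\le\ch_1$, and consider the relabeling stream whose $j$th task lasts $L^j$ steps and has all labels equal to $(-1)^j$. For every $m$, with probability at least $1-e^{-m/2}$, the network is dead after finitely many steps.
\end{theorem}
The proof is in Appendix~\ref{app:half}.

\subsubsection{Example: The exact threshold for orthonormal inputs}
Let $Q(v)=\PP(Z>v)$ for a standard Gaussian $Z$, and define
\begin{equation}
\ch_*=\Big(\max_{v\ge0}\,vQ(v)\Big)^{-1}\approx5.88~.
\end{equation}

\begin{theorem}[Sharp transition]\label{thm:sharp}
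Let $G=I$ and $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] If $\ch>\ch_*$ and $m\ge C(\ch_*^{-1}-\ch^{-1})^{-2}\log(2n/\delta)$, where $C$ is an absolute constant, then with probability at least $1-\delta$ the network is $\frac15$-plastic for all streams.
\item[(b)] If $\ch<\ch_*$, consider the relabeling stream in which every task lasts $J$ steps of size $\gamma$ and has fresh independent uniform labels in $\{\pm1\}$. There is $C=C(n,\ch,J,\gamma,\delta)$ such that for all $m\ge C$, with probability at least $1-\delta$, the network is dead after $C\log m$ tasks.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:sharp}. The threshold has a simple meaning. Once $u_a$ has swept the interval $[-v,v]$, a fraction $Q(v)$ of the neurons is still active on $x_a$, and the largest output available within that interval is $\ch\,vQ(v)$. If this is below $1$ for every $v$, the labels keep pushing the interval outward.

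\section{Conclusions and limitations}
For ReLU networks with one trained layer on a finite pool, plain GD can preserve plasticity forever at finite width. Under the mean-field scaling, the deciding quantity is the size of the output weights relative to the labels, and additional width does not make up for it.

We do not treat trained output weights, several trained layers, or infinite pools, so our results do not contradict the experiments on fully-trained deep NNs in \cite{dohare}. Lemma~\ref{lem:central} also relies on $\sigma'$ being piecewise constant. Finally, the threshold is exact only for orthonormal inputs. For general pools there is a large gap between $\ch_1$ and $\ch_0$, and collapse is proved for a prescribed stream rather than for random labels.

\begin{thebibliography}{99}\small
\bibitem{adw} R. Aharoni, P. Duchet, B. Wajnryb. Successive projections on hyperplanes. \emph{J. Math. Anal. Appl.}, 103, 1984.
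\bibitem{block} H. D. Block, S. A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. \emph{Proc. AMS}, 26, 1970.
\bibitem{boix} E. Boix-Adser\`a, E. Littwin. Tight conditions for when the NTK approximation is valid. \emph{TMLR}, 2023.
\bibitem{boursier} E. Boursier, L. Pillaud-Vivien, N. Flammarion. Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. \emph{NeurIPS}, 2022.
\bibitem{cao} Y. Cao, Q. Gu. Generalization bounds of stochastic gradient descent for wide and deep neural networks. \emph{NeurIPS}, 2019.
\bibitem{cvb} Z. Chen, E. Vanden-Eijnden, J. Bruna. On feature learning in neural networks with global convergence guarantees. \emph{ICLR}, 2022.
\bibitem{chizat} L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. \emph{NeurIPS}, 2019.
\bibitem{dai} J. G. Dai, R. J. Williams. Existence and uniqueness of semimartingale reflecting Brownian motions in convex polyhedrons. \emph{Theory Probab. Appl.}, 40, 1995.
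\bibitem{dana} L. Dana, L. Pillaud-Vivien, F. Bach. Convergence of shallow ReLU networks on weakly interacting data. \emph{NeurIPS}, 2025.
\bibitem{dohare} S. Dohare et al. Loss of plasticity in deep continual learning. \emph{Nature}, 632, 2024.
\bibitem{du} S. Du, X. Zhai, B. P\'oczos, A. Singh. Gradient descent provably optimizes over-parameterized neural networks. \emph{ICLR}, 2019.
\bibitem{evron} I. Evron, E. Moroshko, R. Ward, N. Srebro, D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? \emph{COLT}, 2022.
\bibitem{scale} J. F. Hernandez-Garcia, T. Figliolia, B. Millidge. Can scale save us from plasticity loss in large language models? arXiv:2606.24752, 2026.
\bibitem{jacot} A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. \emph{NeurIPS}, 2018.
\bibitem{joudaki} A. Joudaki et al. Barriers for learning in an evolving world: Mathematical understanding of loss of plasticity. Preprint, 2025.
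\bibitem{liu} T. Liu, L. Mou. Do neural networks lose plasticity in a gradually changing world? arXiv:2602.09234, 2026.
\bibitem{lyle} C. Lyle et al. Understanding plasticity in neural networks. \emph{ICML}, 2023.
\bibitem{meshulam} R. Meshulam. On products of contractions. \emph{Discrete Math.}, 154, 1996.
\bibitem{nakatsuka} I. Nakatsuka, M. Kubo. How multilayer perceptrons lose plasticity: Units sink deeper as preactivation spread grows across tasks. arXiv:2611.40882, 2026.
\bibitem{novikoff} A. Novikoff. On convergence proofs on perceptrons. \emph{Symposium on the Mathematical Theory of Automata}, 1962.
\bibitem{sokar} G. Sokar, R. Agarwal, P. S. Castro, U. Evci. The dormant neuron phenomenon in deep reinforcement learning. \emph{ICML}, 2023.
\bibitem{wang} J. Wang et al. Predicting plasticity in deep continual learning: A theoretical perspective. arXiv:2605.09044, 2026.
\bibitem{overparam} \emph{A theory of the effect of overparameterization on the loss of plasticity in continual learning.} arXiv:2612.25645, 2026.
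\end{thebibliography}

\appendix
\section{Additional notations}\label{app:not}
\begin{itemize}
\item Neurons are indexed by $i$, inputs by $a,b\in[n]=\{1,\dots,n\}$, and time by superscripts.
\item $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_{\max}$ is the largest absolute entry of a matrix.
\item A set in a subscript denotes a subvector or a principal submatrix. The exception is $\one_S$, the indicator vector of $S$.
\item $\varphi$ is the standard Gaussian density.
\end{itemize}

\section{Proof of Lemma~\ref{lem:central}}\label{app:central}
If $x_a$ does not switch, its total contribution to $w^{t_1}-w^{t_0}$ telescopes to $g_a^{t_0}(u_a^{t_1}-u_a^{t_0})x_a$, which has norm at most $2U$. This proves the case $k=0$. In particular, every single step has length at most $2nU$.

We proceed by induction on $k$. Since $M_k$ is nondecreasing, we may assume that the switching inputs span a space $E$ of dimension exactly $k\ge1$. Let $P$ be the orthogonal projection onto $E$. Only non-switching inputs contribute outside $E$, so
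\begin{equation}\label{eq:perp}
\|(I-P)(w^{t_1}-w^{t_0})\|\le2nU~.
\end{equation}
Next, suppose that a vector $w$ satisfies $|x_a^\top w|\le R$ for a family of inputs spanning $E$. Choosing a basis $A$ from that family gives
\begin{equation}\label{eq:basis}
\|Pw\|^2\le\frac{1}{\lambda_{\min}(G_A)}\sum_{a\in A}(x_a^\top w)^2\le\chi_k^2R^2~.
\end{equation}
We apply this at both ends of the interval.

Let $t'$ be the smallest time such that the inputs switching on $[t_0,t')$ span $E$. For $t_0\le t<t'$, the induction hypothesis applies on $[t_0,t)$ and gives $\|w^t-w^{t_0}\|\le M_{k-1}U$. If $x_a$ switches on $[t_0,t')$, then $x_a^\top w^t$ is positive at one of these times and nonpositive at another. Hence $|x_a^\top w^{t_0}|\le M_{k-1}U$, and \eqref{eq:basis} yields $\|Pw^{t_0}\|\le\chi_kM_{k-1}U$.

Let $t''$ be the largest time such that the inputs switching on $[t'',t_1)$ span $E$. For $t''<t\le t_1$, the induction hypothesis gives $\|w^{t_1}-w^t\|\le M_{k-1}U$. Adding one step gives $\|w^{t_1}-w^{t''}\|\le2M_{k-1}U$. The same reasoning then yields $\|Pw^{t_1}\|\le2\chi_kM_{k-1}U$.

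Together with \eqref{eq:perp}, we obtain
\[
\|w^{t_1}-w^{t_0}\|\le(2n+3\chi_kM_{k-1})U\le4\chi_kM_{k-1}U\le M_kU~.\tag*{$\square$}
\]

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We use two further lemmas, proved in Appendices~\ref{app:gain} and~\ref{app:trap}. The first concerns the linearized dynamics.

\begin{lemma}\label{lem:gain}
There is a finite $\Gamma\ge1/\lambda$, depending only on $K$, such that for the weights $p^t$ of any stream and any vectors $z^t$, the recursion
\begin{equation}\label{eq:lin}
v^0=0~,\qquad v^{t+1}=v^t+\operatorname{diag}(p^t)(z^t-Kv^t)
\end{equation}
satisfies $\|v^{t+1}\|_\infty\le\Gamma\max_{r\le t}\|z^r\|_\infty$. For relabeling streams, we can take $\Gamma=\sqrt n/\lambda$.
\end{lemma}

The second is a deterministic criterion on the initialization.

\begin{lemma}\label{lem:trap}
Consider either all streams or all relabeling streams, with the corresponding $\Gamma$. Let $k\ge0$, $M=M_k$, $B\ge1+\|f^0\|_\infty$ and $U=2B\Gamma/\ch$. Call neuron $i$ \emph{exposed} to $x_a$ if $|h_{ia}^0|\le MU$, and let $\beta$ be the fraction of neurons exposed to at least one input. Suppose that
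\begin{enumerate}
\item[(i)] every neuron is exposed to at most $k$ inputs;
\item[(ii)] $n\|\hat K-K\|_{\max}+2M\beta\le1/(2\Gamma)$.
\end{enumerate}
Then the network is $\frac\lambda2$-plastic for the class. Along every stream in it, $\|u^t\|_\infty\le U$ and $\|w_i^t-w_i^0\|\le MU$ for all $t$ and $i$.
\end{lemma}

To prove the theorem, take $k=n$, so that (i) is automatic. Set $B=2$, $\beta_0=1/(8M\Gamma)$ and $\ch_0=64nM^2\Gamma^2$. Since $\EE e^{\zeta s_i\sigma(h^0_{ia})}\le\EE\cosh(\zeta h^0_{ia})=e^{\zeta^2/2}$ for all real $\zeta$, we have
\begin{equation}\label{eq:f0}
\PP\big(\|f^0\|_\infty>b\big)\le2n\exp\big(-mb^2/(2\ch^2)\big)\qquad\text{for all }b>0~.
\end{equation}
Each neuron is exposed with probability at most $nMU$, which is at most $\beta_0/2$ when $\ch\ge\ch_0$. By Hoeffding's inequality,
\begin{equation}\label{eq:hoef}
\PP(\beta>\beta_0)\le e^{-m\beta_0^2/2}~,\qquad
\PP\Big(\|\hat K-K\|_{\max}>\frac1{4n\Gamma}\Big)\le2n^2e^{-m/(8n^2\Gamma^2)}~.
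\end{equation}
For $C$ large enough, these two probabilities and \eqref{eq:f0} with $b=1$ sum to at most $\delta$. Outside these events, Lemma~\ref{lem:trap} gives plasticity and $\|w_i^t-w_i^0\|\le4M\Gamma/\ch$. Unexposed neurons never change their gates, so the active fraction on $x_a$ is at least $\hat K_{aa}-\beta\ge\frac12-\frac1{2\Gamma}$. This is at least $\frac14$ because $\Gamma\ge1/\lambda\ge2$. \qed

\subsection{Proof of Lemma~\ref{lem:gain}}\label{app:gain}
By linearity, we may assume that $\|z^r\|_\infty\le1$. We use the following theorem \cite{adw}: \emph{any sequence in $\RR^n$ obtained by successive orthogonal projections onto members of a finite family of affine hyperplanes is bounded.}

Let $\psi_a$ be the $a$th column of $K^{1/2}$, so that $\|\psi_a\|^2=\frac12$. Let $\Pi_a^\pm$ be the projection onto $\{q:\psi_a^\top q=\pm1\}$, and let $\mathcal O$ be the set of images of $0$ under finite compositions of these maps, including the empty one. The set $\mathcal O$ is bounded. Otherwise, since every composition $\Pi$ satisfies $\|\Pi q\|\ge\|\Pi0\|-\|q\|$, we could move arbitrarily far from any starting point. Concatenating such compositions would contradict the theorem.

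The convex hull of $\mathcal O$ is bounded and is mapped into itself by each of the affine maps $\Pi_a^\pm$. In terms of $q^t=K^{1/2}v^t$, the recursion \eqref{eq:lin} is
\[
q^{t+1}=\Big(1-\sum_a\frac{p_a^t}2\Big)q^t+\sum_a\frac{p_a^t}2\Big(\frac{1+z_a^t}2\,\Pi_a^+q^t+\frac{1-z_a^t}2\,\Pi_a^-q^t\Big)~.
\]
This is a convex combination, so $q^t$ stays in the hull. As $K$ is invertible, $v^t$ is bounded uniformly over streams. We enlarge the bound if needed so that $\Gamma\ge1/\lambda$.

For a relabeling step, $\|v^{t+1}\|\le(1-\gamma\lambda/n)\|v^t\|+\gamma/\sqrt n$, which preserves the bound $\|v^t\|\le\sqrt n/\lambda$. \qed

\subsection{Proof of Lemma~\ref{lem:trap}}\label{app:trap}
We prove the two bounds by induction. They hold at time $0$. Suppose that they hold up to time $t$. An unexposed neuron then has constant gates up to time $t$, and so for every $r\le t$,
\[
s_i\big(\sigma(h^r_{ia})-\sigma(h^0_{ia})\big)=\sum_b g^0_{ia}G_{ab}\,g^0_{ib}\,u_b^r~.
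\]
For an exposed neuron, both sides are at most $MU$ in absolute value. Averaging over $i$ and using (ii), we get
\[
\|f^r-f^0-\ch Ku^r\|_\infty\le\ch\,U\big(n\|\hat K-K\|_{\max}+2M\beta\big)\le B~.
\]
Thus $z^r=y^r-f^r+\ch Ku^r$ satisfies $\|z^r\|_\infty\le2B$ for $r\le t$. By \eqref{eq:gd}, $v=\ch u$ obeys \eqref{eq:lin} with this $z$, so Lemma~\ref{lem:gain} gives $\|u^{t+1}\|_\infty\le U$. On $[0,t+1)$, a neuron can switch only on the inputs to which it is exposed. By (i), Lemma~\ref{lem:central} applied to $s_iu$ gives $\|w_i^{t+1}-w_i^0\|\le MU$. This completes the induction.

Now let $d=\ch(u^{t+1}-u^t)$ and make the same comparison over a single step. It is exact for unexposed neurons, and for exposed ones both sides are at most $\|d\|_1/\ch$ in absolute value. Hence $f^{t+1}-f^t=Kd+\xi$, where by (ii) and $M\ge n$,
\[
\|\xi\|_\infty\le\big(\|\hat K-K\|_{\max}+2\beta\big)\|d\|_1\le\frac{\lambda}{2n}\|d\|_1~.
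\]
If $p^t=\gamma\one_S/|S|$ and $e=f_S^t-y_S^t$, then $\|d\|_1\le\gamma\|e\|/\sqrt{|S|}$, and so $\|\xi_S\|\le\gamma\lambda\|e\|/(2n)$. Moreover,
\[
f_S^{t+1}-y_S^t=\big(I-\gamma K_S/|S|\big)e+\xi_S~.
\]
The eigenvalues of $K_S$ lie in $[\lambda,|S|/2]$, so \eqref{eq:plastic} follows with $\kappa=\lambda/2$. \qed

\section{Proof of Theorem~\ref{thm:weak}}\label{app:weak}
Let $\varepsilon=1/100$ and $U=1/200$. Let $\beta_a$ be the fraction of neurons with $|h_{ia}^0|\le2U$, so that $\EE\beta_a\le1.6U$. By Hoeffding's inequality and \eqref{eq:f0}, with probability at least $1-\delta$, for all $a$,
\[
\hat K_{aa}\ge0.45~,\qquad\beta_a\le2U~,\qquad|f_a^0|/\ch\le0.1U~.
\]
We show by induction that $\|u^t\|_\infty\le U$. Assume this up to time $t$, fix a neuron, and drop the index $i$. Write
\[
h_a^r=h_a^0+\alpha_a^r+\sum_{b\ne a}G_{ab}\alpha_b^r~,\qquad
\alpha_a^r=s\sum_{l<r}(u_a^{l+1}-u_a^l)g_a^l~,\qquad
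\Lambda=\max_{r\le t}\|\alpha^r\|_\infty~.
\]
Up to and including the first change of the gate $g_a$, we have $|\alpha_a^r|\le U$. So a change by time $t$ requires $|h_a^0|\le U+\varepsilon\Lambda$. Immediately after any change, $|h_a|$ is at most the size of one step, which is at most $2U(1+\varepsilon)$. At that moment, therefore, $|\alpha_a|\le(3+2\varepsilon)U+2\varepsilon\Lambda$. Until the next change, $\alpha_a$ moves by at most $2U$. Hence $\Lambda\le(5+2\varepsilon)U+2\varepsilon\Lambda$, and so $\Lambda\le6U$.

It follows that if $|h_a^0|>2U$, then $g_a$ does not change, and $s(\sigma(h_a^t)-\sigma(h_a^0))$ differs from $g_a^0u_a^t$ by at most $6\varepsilon U$. For the other neurons the difference is at most $8U$. Thus
\[
\big|f_a^t/\ch-\hat K_{aa}u_a^t\big|\le0.1U+6\varepsilon U+8U\beta_a\le0.24U~.
\]
Since $|y_a^t|/\ch\le0.1U$, we get $|u_a^{t+1}|\le(1-p_a^t\hat K_{aa})U+0.34\,p_a^tU\le U$, completing the induction.

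Finally, let $d=\ch(u^{t+1}-u^t)$. Split each increment of $h_{ia}$ into the term $b=a$, applied first, and the remaining terms. This gives
\[
f_a^{t+1}-f_a^t=\vartheta_ad_a+\xi_a~,\qquad\vartheta_a\in[0,1]~,\qquad|\xi_a|\le\sum_{b\ne a}|G_{ab}||d_b|~.
\]
Neurons with $h_{ia}^0>2U$ are active both before and after the first term, so $\vartheta_a\ge\hat K_{aa}-\beta_a\ge0.44$. The bound on the row sums of the symmetric matrix $G-I$ gives $\|\xi\|\le\varepsilon\|d\|$. Hence \eqref{eq:plastic} holds with $\kappa=0.43$. \qed

\section{Proof of Theorem~\ref{thm:ntk}}\label{app:ntk}
We apply Lemma~\ref{lem:trap} with
\[
\Gamma=\sqrt n/\lambda~,\quad M=M_k\le2n(16k/\theta)^{k/2}~,\quad B=1+\sqrt{2\log(8n/\delta)}~,\quad U=2B\Gamma m^{-\epsilon}~.
\]
As $\ch^2\le m$, \eqref{eq:f0} shows that $B\ge1+\|f^0\|_\infty$ with probability at least $1-\delta/4$. The initial pre-activations of a neuron on any $k+1$ inputs have a joint density of at most $(2\pi\theta)^{-(k+1)/2}$. Hence (i) fails with probability at most
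\[
m\big(nMU/\sqrt\theta\big)^{k+1}=m^{1-(k+1)\epsilon}\big(2nMB\Gamma/\sqrt\theta\big)^{k+1}~,
\]
where the exponent of $m$ is negative. If $m^\epsilon\ge32nBM^2\Gamma^2$, then $nMU\le\beta_0/2$ with $\beta_0=1/(8M\Gamma)$, and \eqref{eq:hoef} bounds the probability that (ii) fails. For fixed $\epsilon$, the quantities $M$, $B$ and $\Gamma$ are polynomially bounded in $2n/(\lambda\theta\delta)$. Each of the three remaining probabilities is therefore at most $\delta/4$ once $C_\epsilon$ is large enough. \qed

\section{Proof of Theorem~\ref{thm:half}}\label{app:half}
By projecting onto the span of the inputs, we may assume that $D\le n$. Choose a unit vector $v$ and $\mu\in(0,1]$ with $v^\top x_a\ge\mu$ for all $a$. Fix an integer $L>64n^2/\mu^2$, and set
\[
\ch_1=1/(30L^3\sqrt n)~,\qquad\tau=\gamma/\ch~,\qquad\omega_i=\|w_i^0\|~.
\]
By Gaussian concentration, $\frac1m\sum_i\omega_i\le2\sqrt n$ with probability at least $1-e^{-m/2}$. On this event we show by induction that $\|f^t\|_\infty\le\frac12$. Assume this at all times before $t$, so that each earlier step moves each neuron by at most $2\tau$.

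Call a neuron \emph{alive} if one of its gates is nonzero. A neuron that is not alive never moves again. We follow the perceptron argument \cite{novikoff}. During a task whose labels equal $-s_i$, a step $\Delta$ of a living neuron $w$ satisfies $w^\top\Delta\le0$ and $v^\top\Delta\le-\tau\mu/(2n)$. If the neuron starts the task at $w$ and makes $N$ such steps, then its final norm is at most $\|w\|+2\tau\sqrt N$. Therefore
\[
\frac{N\tau\mu}{2n}\le2\|w\|+2\tau\sqrt N~,\qquad\text{so}\qquad N\le\max\Big\{\frac{8n\|w\|}{\tau\mu},\frac{64n^2}{\mu^2}\Big\}~.
\]
At the start of task $j$, $\|w_i\|\le\omega_i+4\tau L^{j-1}$. If $\omega_i\le\tau L^{j-1}$, this gives $N<L^j$. So task $j$, once completed, has killed every such neuron with $s_i=-(-1)^j$.

Let $t$ lie in task $j$. If $j\ge3$, the two preceding tasks have killed all neurons with $\omega_i\le\tau L^{j-3}$. Thus, for any $j$, every living neuron satisfies $\tau L^j\le L^3(\omega_i+\tau)$, and so $\|w_i^t\|\le\omega_i+4\tau L^j\le5L^3(\omega_i+\tau)$. Hence
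\[
\|f^t\|_\infty\le5L^3(2\ch\sqrt n+\gamma)\le\tfrac12~,
\]
which completes the induction. The network is dead in every task $j\ge3$ with $\tau L^{j-3}\ge\max_i\omega_i$. \qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
When $G=I$, the dynamics decouple across inputs. By a union bound it suffices to treat one input. We drop its index and write $h_i=h_i^0$. Define the \emph{records}
\[
u_+^t=\max_{r\le t}u^r~,\qquad u_-^t=\max_{r\le t}(-u^r)~.
\]
The pre-activation of neuron $i$ equals $h_i+s_iu^t$ until it first becomes nonpositive, and it is constant afterwards. Therefore
\begin{equation}\label{eq:explicit}
\frac{f^t}{\ch}=\frac1m\sum_{s_i=1}(h_i+u^t)\one_{h_i>u_-^t}-\frac1m\sum_{s_i=-1}(h_i-u^t)\one_{h_i>u_+^t}~.
\end{equation}
Moreover,
\begin{equation}\label{eq:between}
f^{t+1}-f^t=\vartheta^tp^t(y^t-f^t)~,
\end{equation}
where $\vartheta^t\le1$ and $\vartheta^t$ is at least the fraction of neurons active at time $t+1$. In particular, $f^{t+1}$ lies between $f^t$ and $y^t$. For $\rho,v\ge0$, define
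\[
F(\rho,v)=\frac1m\sum_{s_i=1}(h_i+v)\one_{h_i>\rho}-\frac1m\sum_{s_i=-1}\sigma(h_i-v)~,
\]
and define $\tilde F$ by exchanging the two signs of $s_i$. Both are nonincreasing in $\rho$ and nondecreasing in $v$. They have the same law, and $\EE F(v,v)=vQ(v)$. We use two facts, together with their mirror images involving $\tilde F$.

\emph{Barrier.} If $F(\rho,v)>1/\ch$, then $u$ cannot exceed $v$ while $u_-\le\rho$. Indeed, at the first time $t+1$ at which it did, \eqref{eq:explicit} would give $f^{t+1}=\ch F(u_-^t,u^{t+1})>1$. But an upward step requires $f^t<y^t$, and then $f^{t+1}\le y^t\le1$.

\emph{Deficit.} If $u_-^t\ge\rho$ and $u_+^t\le v$, then $f^t\le\ch F(\rho,v)$. This follows term by term from \eqref{eq:explicit}.

\subsection{Proof of part (a)}
The maximizer $v_*$ of $vQ(v)$ solves $Q(v)/\varphi(v)=v$. The left-hand side is decreasing and is less than $0.8$ at $v=0.8$, so $Q(v_*)>Q(0.8)>0.21$. Both $F(v_*,v_*)$ and $\tilde F(v_*,v_*)$ are averages of i.i.d.\ variables with mean $1/\ch_*$ and sub-Gaussian norm bounded by an absolute constant. Hence, with probability at least $1-\delta/n$, both exceed $1/\ch$ and at least $m/5$ neurons have $h_i>v_*$.

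By the barrier property, there is no first time at which $|u^t|>v_*$. The neurons with $h_i>v_*$ thus stay active forever, and \eqref{eq:between} holds with $\vartheta^t\ge\frac15$. \qed

\subsection{Proof of part (b)}
We prove the claim for one input with failure probability $\delta$, and then replace $\delta$ by $\delta/n$. Set
\[
p=\gamma/n~,\quad\tau=Jp/\ch~,\quad\varepsilon=\min\big\{1,\tfrac13(\ch^{-1}-\ch_*^{-1})\big\}~,\quad v_j=j\varepsilon~,\quad H=8e^2/\delta~.
\]

\paragraph{Choice of constants.}
For a simple random walk $(X_k)$ started at $0$, let
\[
Z_k=\min\Big\{\max_{j\le k}X_j,\ \max_{j\le k}(-X_j)\Big\}~.
\]
The reflection principle gives $\PP(Z_k<z)\le C_0z/\sqrt k$ for $z\ge1$, with an absolute constant $C_0$. Summing over powers of two and using that $Z_k$ is nondecreasing, we find $k_0$ such that
\begin{equation}\label{eq:walk}
\PP\big(Z_k\ge k^{1/4}\text{ for all }k\ge k_0\big)\ge1-\delta/8~.
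\end{equation}
For $R>0$, let $\rho_k=R$ if $k<k_0$, and $\rho_k=\max\{R,\ \tau k^{1/4}-R-2\tau-1\}$ otherwise. In the latter case, $\rho_k\ge\frac13(R+\tau k^{1/4}-2\tau-1)$. We can therefore fix a large multiple $R$ of $\varepsilon$ such that
\begin{equation}\label{eq:sum}
JpH\sum_{k\ge0}\big(1+R+2\tau(k+2)\big)e^{-\rho_k}\le1~.
\end{equation}
Since $\EE F(R,v)\to\infty$ as $v\to\infty$, we can also fix $R'\ge R$ with $\EE F(R,R')>1/\ch$. None of these constants depends on $m$.

\paragraph{The initialization.}
As $(v+1)\varphi(v)\le1$ for $v\ge0$, we have
\[
\EE F(v_j,v_{j+1})\le v_{j+1}Q(v_{j+1})+\varepsilon v_{j+1}\varphi(v_j)\le\ch_*^{-1}+\varepsilon\le\ch^{-1}-2\varepsilon~.
\]
By the law of large numbers, Markov's inequality and the Gaussian tail bound, for large $m$ the following hold with probability at least $1-\delta/2$:
\begin{itemize}
\item $F(v_j,v_{j+1})$ and $\tilde F(v_j,v_{j+1})$ are at most $\ch^{-1}-\varepsilon$ whenever $v_j<R$;
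\item $F(R,R')$ and $\tilde F(R,R')$ exceed $1/\ch$;
\item $|f^0|\le1$, $\ \max_ih_i\le2\sqrt{\log m}$, and $\frac1m\sum_ie^{2h_i}\le H$.
\end{itemize}
We condition on such an initialization. By \eqref{eq:between}, $|f^t|\le1$ for all $t$, so the steps of $u$ within one task have total length at most $2\tau$. Also, \eqref{eq:explicit} and the bound $(h+|u|)\one_{h>\rho}\le(1+|u|)e^{2h-\rho}$, valid for $\rho\ge0$, give
\begin{equation}\label{eq:tail}
|f^t|/\ch\le H(1+|u^t|)\,e^{-\min\{u_+^t,u_-^t\}}~.
\end{equation}

\paragraph{Both records reach $R$.}
Let $T$ be the first time at which both records are at least $R$. Before $T$, the barrier property gives $|u^t|\le R'$. Let $v_j<R$. While $u_-\ge v_j$ and $u_+\le v_{j+1}$, the deficit property shows that each step with label $+1$ raises $u$ by at least $p\varepsilon$. Let $\ell=\lceil3R'/(Jp\varepsilon)\rceil$. A run of $\ell$ tasks with label $+1$ that starts before $T$, with $u_-\ge v_j$, therefore ends with $u_+\ge v_{j+1}$. The mirror statement holds for label $-1$.

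Consequently, $R/\varepsilon$ repetitions of $\ell$ positive tasks followed by $\ell$ negative tasks force $T$ to occur, whatever the earlier labels were. This pattern has a fixed length and a fixed positive probability. So $T$ occurs within $N_0$ tasks with probability at least $1-\delta/4$, where $N_0$ does not depend on $m$. At time $T$, $u$ has just reached or crossed one of the levels $\pm R$. Hence $|u|\le R+2\tau$ at the end of that task.

\paragraph{The accumulated error follows a random walk.}
Restart the count of tasks from that moment. The partial sums $X_k$ of the subsequent labels form a simple random walk independent of the past. Let $u_{(k)}$ be the value of $u$ after $k$ further tasks, and let $R_k\ge R$ be the smaller of the two records at that time. By \eqref{eq:gd} and \eqref{eq:tail},
\[
u_{(k)}=u_{(0)}+\tau X_k+\Delta_k~,\qquad|\Delta_k|\le JpH\sum_{j<k}\big(1+R+2\tau(j+2)\big)e^{-R_j}~.
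\]
If $|\Delta_j|\le1$ for all $j\le k$, then
\begin{equation}\label{eq:record}
R_j\ge\tau Z_j-R-2\tau-1\qquad\text{for all }j\le k~.
\end{equation}
On the event in \eqref{eq:walk}, this gives $R_j\ge\rho_j$ for $j\le k$, and then $|\Delta_{k+1}|\le1$ by \eqref{eq:sum}. By induction, \eqref{eq:record} holds for all $j$ on that event.

Finally, for large $N$, we have $Z_N\ge\delta\sqrt N/(8C_0)$ with probability at least $1-\delta/8$. Taking $N$ to be a large enough multiple of $\log m$, we obtain $R_N\ge2\sqrt{\log m}\ge\max_ih_i$ from \eqref{eq:record}. Thus no neuron is active after $N_0+N$ tasks. The failure probabilities sum to $\delta/2+\delta/4+\delta/8+\delta/8=\delta$. \qed

\end{document}
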